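# Optimal Rates for Support Tensor Machines with Random Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

The Tensor Ensemble Classifier (TEC) of Li, Karim and Maiti is a vote among support tensor machines trained on randomly projected tensors. Under an approximation condition with exponent $\eta\in(0,1]$, their convergence rates approach $n^{-\eta/(2\eta+2)}$ for the hinge loss and $n^{-\eta/(2\eta+3)}$ for the squared hinge loss. We prove the optimal rate $n^{-\eta/(1+\eta)}$ for both losses and determine the price of projecting each mode to dimension $P$. For the squared hinge loss the price is $P^{-\eta}$, and no classifier of projected tensors pays less. Under the hinge condition with $\eta<1$, the minimax price is exactly of order $(\log P/P)^{\eta/(1-\eta)}$, and the ramp loss attains it. For $\eta=1$, the rate $n^{-1/2}$ is reached with $P=O(\log n)$. For $\eta<1$ we also find the critical projection dimension of each machine, below which no ensemble size restores the rate. This shows that the earlier bounds fail when the number of modes is large.

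## 1 Introduction

Images and spatio-temporal measurements are naturally stored as multi-way arrays, or tensors. A support tensor machine (STM) classifies such an array by applying a kernel to the factors of its Candecomp/Parafac (CP) decomposition. Long factors make the kernel expensive. Li, Karim and Maiti (2021), henceforth LKM, therefore multiply the factors in each of the $d$ modes by a Gaussian matrix before training. They call the resulting machine RPSTM, and a vote among independent copies of it TEC.

Their main theorem bounds the excess risk of RPSTM when the regularized approximation error satisfies $D(\lambda)\le c_\eta\lambda^\eta$. For $0<\mu<1$ and projected dimensions $P_j\asymp(n^\mu\log n)^{1/d}$, it gives the rates in the second column below. The last two columns show our results for $\eta<1$, with $P=\min_jP_j$.

| Loss | Rate stated by LKM | Our bound | Critical $P$ for the rate $n^{-\eta/(1+\eta)}$ |
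|---|---|---|---|
| Squared hinge | $n^{-\mu\eta/(2\eta+3)}$ | $n^{-\eta/(1+\eta)}+P^{-\eta}$ | $n^{1/(1+\eta)}$ |
| Hinge | $n^{-\mu\eta/(2\eta+2)}$ | $n^{-\eta/(1+\eta)}+P^{-\eta/(1+\eta)}$ | $n$ |
| Ramp, under the hinge condition | none | $n^{-\eta/(1+\eta)}+(\log P/P)^{\eta/(1-\eta)}$ | $n^{(1-\eta)/(1+\eta)}\log n$ |

**Our contribution:** There are three results.

1. We prove these bounds with high probability and in expectation (Theorem 1). The exponent of $n$ is at least doubled. The constants do not depend on the mode sizes. We drop the assumption of LKM that projection preserves the Bayes risk.

2. We prove lower bounds for every classifier of projected tensors (Theorem 2). They match the first and third rows in both $n$ and $P$, including the logarithm.

3. We show that the dimensions in the last column are necessary for TEC, whatever the number of voters (Theorem 3). This answers, in the worst case, the question of how to choose $P_j$, which LKM left open. For $\eta<1$ it also identifies exactly the numbers of modes for which their rates hold.

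**Outline:** Section 2 discusses earlier work, and Section 3 defines the classifiers. Section 4 states the results, and Section 5 concludes. The proofs are in the appendix.

## 2 Related Work

Kernels on CP factors were used by He et al. (2014). The analysis of LKM extends that of Chen and Li (2014) for vectors. As reported by LKM and by Reeve and Kabán (2021), the latter corresponds to $d=1$ and gives rates no faster than $n^{-1/4}$. These are the closest results we know. The rate $n^{-\eta/(1+\eta)}$ is classical for machines without projection; see Steinwart and Christmann (2008).

Cannings and Samworth (2017) bound the error of a vote by that of its members. Reeve and Kabán (2021) obtain nearly minimax rates for compressive ensembles of low-complexity predictors, such as linear classifiers. For linear predictors, a projection error of order $1/P$ appears in Kabán (2014), and the preservation of margins appears in Arriaga and Vempala (2006) and Balcan, Blum and Vempala (2006). Our ramp loss argument follows the margin idea. The additional difficulty is that a nonlinear kernel is applied after the projection.

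Sketching and Nyström methods restrict the function space while keeping the original inputs (Lin and Cevher, 2020; Wang and Wang, 2026). Random Fourier features replace the kernel by one of finite rank (Rahimi and Recht, 2007; Bach, 2017; Rudi and Rosasco, 2017; Li, 2021). These are different estimators from RPSTM, but we borrow the Monte Carlo approximation of kernel functions from the random feature literature. Delbridge, Bindel and Wilson (2020) study averages of kernels over many projections. Our upper bounds rest on the observation that the function space of a single projection contains a conditional expectation of a $P$-term random feature expansion.

## 3 Methodology

### 3.1 Notations and CP Support Tensor Machine

As in LKM, a tensor $\mathscr X=\sum_{k=1}^r\mathbf x_k^{(1)}\otimes\dots\otimes\mathbf x_k^{(d)}$ is given by its factors $\mathbf x_k^{(j)}\in\mathbb R^{I_j}$, and we identify it with this list. The training set $T_n$ consists of $n$ independent copies of $(\mathscr X,y)$, where $y\in\{-1,1\}$. The tensor kernel is

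$$K(\mathscr X,\mathscr Z)=\sum_{k,l=1}^r\prod_{j=1}^dh^{(j)}\big(\|\mathbf x_k^{(j)}-\mathbf z_l^{(j)}\|^2\big).\tag{1}$$

Its reproducing kernel Hilbert space (RKHS) is $\mathcal F$. We write $\bar u=\max(-1,\min(1,u))$ and set $\operatorname{Sign}(0)=1$. The loss $L(y,u)$ is the hinge loss $(1-yu)_+$, the squared hinge loss $(1-yu)_+^2$, or the ramp loss $1-y\bar u$ (Collobert et al., 2006). Replacing $u$ by $\bar u$ keeps its sign and increases none of these losses.

### 3.2 Support Tensor Machine with Random Projection

Let $\mathscr A=(\mathbf A^{(1)},\dots,\mathbf A^{(d)})$ with $\mathbf A^{(j)}\in\mathbb R^{P_j\times I_j}$. The tensor $\mathscr A\circ\mathscr X$ has factors $\mathbf A^{(j)}\mathbf x_k^{(j)}$. Formula (1) also defines a kernel on projected tensors, with RKHS $\mathcal G$. The RPSTM is

$$g_n\in\arg\min_{g\in\mathcal G}\ \frac1n\sum_{i=1}^nL\big(y_i,g(\mathscr A\circ\mathscr X_i)\big)+\lambda\|g\|^2.$$

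For the ramp loss we take any global minimizer that is a measurable function of the projected sample.

### 3.3 Tensor Ensemble Classifier

Train $b$ machines on $T_n$ with independent projections, and fix $\gamma\in(-1,1)$. The TEC $e_{n,b}$ predicts $1$ when the average of their signs is at least $\gamma$, and $-1$ otherwise.

## 4 Statistical Property of TEC Ensemble

Let $\mathcal R(f)=\mathbb EL(y,f(\mathscr X))$. Let $\mathcal R^*$ be its infimum over measurable functions of the unprojected tensor, and put $\mathcal E(f)=\mathcal R(f)-\mathcal R^*$. For $g\in\mathcal G$, risks refer to the function $g\circ\mathscr A:\mathscr X\mapsto g(\mathscr A\circ\mathscr X)$. Define

$$D(\lambda)=\min_{f\in\mathcal F}\{\mathcal E(f)+\lambda\|f\|^2\},\qquad D_{\mathscr A}(\lambda)=\min_{g\in\mathcal G}\{\mathcal E(g)+\lambda\|g\|^2\}.$$

We assume the following throughout.

- **AS.1** The loss is one of the three in Section 3.1.
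- **AS.2** Each $h^{(j)}$ is $L_K$-Lipschitz, satisfies $h^{(j)}(0)=1$, and defines a positive definite radial kernel on $\mathbb R^{I_j}$.
- **AS.3** The matrices are independent of each other and of the data. The entries of $\mathbf A^{(j)}$ are independent $N(0,1/P_j)$ variables, and $P_j\le I_j$. We write $P=\min_jP_j$.
- **AS.4** Every factor satisfies $\|\mathbf x_k^{(j)}\|^2\le B_x$.
- **AS.5** For some $\eta\in(0,1]$, $D(\lambda)\le c_\eta\lambda^\eta$ for all $0<\lambda\le1$.

These are the conditions of LKM for radial kernels, without universality and without preservation of the Bayes risk. We use one matrix per mode, as their proofs do, and the variance $1/P_j$ that their use of the Johnson–Lindenstrauss lemma requires.

Under AS.2 we have $|f|\le r\|f\|$ pointwise. The two minima above exist by weak compactness and bounded convergence. The ramp loss is at most the hinge loss and has the same $\mathcal R^*$, so AS.5 for the hinge loss implies AS.5 for the ramp loss.

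### 4.1 Risk of Ensemble Classifier

Let $m=\mathbb E[y\mid\mathscr X]$ and $f^*=\operatorname{Sign}m$. The excess misclassification error is $\mathcal E_0(f)=\mathbb E[|m|\,\mathbb I\{\operatorname{Sign}f\ne f^*\}]$. For the hinge and ramp losses, $\mathcal E(\bar f)=\mathbb E[|m|(1-f^*\bar f)]$. For the squared hinge loss, $\mathcal E(\bar f)=\mathbb E(\bar f-m)^2$. These identities give the comparison of Zhang (2004),

$$\mathcal E_0(f)\le\mathcal E(\bar f)^\nu,\qquad\nu=\begin{cases}1&\text{hinge or ramp},\\ 1/2&\text{squared hinge}.\end{cases}\tag{2}$$

Wherever the vote differs from $f^*$, at least a fraction $(1-|\gamma|)/2$ of its members do. Hence, as in Cannings and Samworth (2017),

$$\mathbb E\,\mathcal E_0(e_{n,b})\le\frac2{1-|\gamma|}\,\mathbb E\,\mathcal E_0(g_n).\tag{3}$$

### 4.2 Excess Risk of Single Classifier

A standard oracle inequality separates the sampling error from the projection error.

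**Proposition 1.** *Fix $\mathscr A$, $0<\lambda\le1$ and $t\ge1$. With probability at least $1-2e^{-t}$,*

$$\mathcal E(\bar g_n)\le2D_{\mathscr A}(\lambda)+\lambda+\frac{100r^2t}{n\lambda}.\tag{4}$$

*For the two convex losses and $n\lambda\ge4r^2$, we also have*

$$\mathbb E_{T_n}\big[\mathcal E(g_n)+\lambda\|g_n\|^2\big]\le D_{\mathscr A}(\lambda)+\frac{96r^2}{n\lambda}.\tag{5}$$

The proof is in Appendix A.1.

#### 4.2.1 Price for Random Projection

To compare $D_{\mathscr A}$ with $D$, we transfer functions from $\mathcal F$ to $\mathcal G$. Let $C_1=r(5+3\sqrt{dL_KB_x})$.

**Proposition 2.** *For every $f\in\mathcal F$ and $t\ge1$ there is a random function $g_{\mathscr A}\in\mathcal G$, determined by $f$, $t$ and $\mathscr A$, such that:*

1. *$\|g_{\mathscr A}\|^2\le3\|f\|^2$ with probability at least $1-e^{-t}$.*
2. *For each probability measure $\rho$ on tensors satisfying AS.4, with probability at least $1-2e^{-t}$,*
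$$\|g_{\mathscr A}\circ\mathscr A-f\|_{L^2(\rho)}\le C_1\|f\|\sqrt{t/P}.$$

The proof is in Appendix A.2. The error is proportional to the RKHS norm of $f$. The corresponding bound of LKM uses the sum of the absolute kernel coefficients, which can be much larger.

#### 4.2.2 Convergence of Risk

**Theorem 1 (Convergence rate).** *There are constants $C,c>0$, depending only on $d,r,L_K,B_x,\eta,c_\eta$, with the following property. Put*

$$\pi(P,t)=\begin{cases}(t/P)^\eta&\text{squared hinge},\\ (t/P)^{\eta/(1+\eta)}&\text{hinge},\\ \big((t+\log P)/P\big)^{\eta/(1-\eta)}&\text{ramp},\ \eta<1,\\ e^{t-cP}&\text{ramp},\ \eta=1.\end{cases}$$

*For all $n\ge1$, $0<\lambda\le1$ and $t\ge1$, with probability at least $1-5e^{-t}$,*

$$\mathcal R(\bar g_n)-\mathcal R^*\le C\Big[\frac t{n\lambda}+\lambda^\eta+\pi(P,t)\Big].$$

*With $V=(n\lambda)^{-1}+\lambda^\eta+\pi(P,1)$, we have for every $b$*

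$$\mathbb E\,\mathcal E(\bar g_n)\le CV,\qquad\mathbb E\,\mathcal E_0(e_{n,b})\le\frac{CV^\nu}{1-|\gamma|}.$$

*For the convex losses and $n\lambda\ge4r^2$, the unclipped machine also satisfies $\mathbb E\,\mathcal E(g_n)\le CV$.*

The proof is in Appendix A.3. The choice $\lambda=n^{-1/(1+\eta)}$, which does not depend on $P$, gives the bounds in the table. For $\eta=1$, the rate $n^{-1/2}$ is reached with $P\asymp\sqrt n$ by the squared hinge loss and with $P=O(\log n)$ by the ramp loss.

### 4.3 Optimality of the Rates

For the lower bounds take any $d$, together with $r=1$, $h^{(j)}(u)=e^{-u/2}$, $B_x=2$ and $c_\eta=15$. Let $\mathcal P_L$ be the set of distributions satisfying AS.4 and AS.5 for the loss $L$.

A *compressive rule* is a classifier that sees the test tensor only through $b$ independent projections. It may use the matrices and the whole training set in any way. Both RPSTM and TEC are compressive rules.

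**Theorem 2 (Minimax lower bound).** *There is $c>0$, depending only on $\eta$, such that for all $n,b,P_1,\dots,P_d$ and all sufficiently large mode sizes, every compressive rule $\hat e$ satisfies*

$$\sup_{\mathcal P_L}\mathbb E\,\mathcal E_0(\hat e)\ge c\cdot\begin{cases}\big[n^{-\eta/(1+\eta)}+(bP)^{-\eta}\big]^{1/2}&\text{squared hinge},\\[2pt] n^{-\eta/(1+\eta)}+\Big(\dfrac{1+\log(bP)}{bP}\Big)^{\eta/(1-\eta)}&\text{hinge or ramp},\ \eta<1,\\[6pt] n^{-1/2}+e^{-8bP}&\text{hinge or ramp},\ \eta=1.\end{cases}$$

The proof is in Appendix A.5. For fixed $b$, the squared hinge RPSTM is therefore minimax optimal on its class, jointly in $n$ and $P$. The ramp RPSTM is minimax optimal on the hinge and ramp classes, up to the constant in the exponential when $\eta=1$.

### 4.4 Choice of Parameters

Theorem 2 leaves open the possibility that many voters compensate for a small $P$. For TEC they do not. Define

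$$P^*(\lambda)=\begin{cases}\lambda^{-1}&\text{squared hinge},\\ \lambda^{-(1+\eta)}&\text{hinge},\\ \lambda^{-(1-\eta)}\log(1/\lambda)&\text{ramp}.\end{cases}$$

**Theorem 3 (Critical dimension).** *Suppose that $\eta<1$ or that $L$ is the squared hinge loss. Let $\lambda$, $b$ and the $P_j$ depend on $n$, with $\lambda\to0$ and $n\lambda^{1+\eta}\ge1$.*

1. *If $\liminf P/P^*(\lambda)>0$, then $\sup_{\mathcal P_L}\mathbb E\,\mathcal E_0(e_{n,b})=O(\lambda^{\nu\eta})$, uniformly in the mode sizes.*
2. *If $P/P^*(\lambda)\to0$, there are mode sizes and finitely supported distributions in $\mathcal P_L$, depending on $n$, for which $\mathcal E_0(e_{n,b})/\lambda^{\nu\eta}\to\infty$ in probability. This holds for every sequence $b$.*

The proof is in Appendix A.6.

**Remark 1 (The rates of LKM).** LKM state the bound $O(\lambda^\eta)$ with $P\asymp(n^\mu\log n)^{1/d}$ and a constant determined by their assumptions and confidence level. They take $\lambda=n^{-\mu/(2\eta+3)}$ for the squared hinge loss and $\lambda=n^{-\mu/(2\eta+2)}$ for the hinge loss. Theorems 1 and 3, with $b=1$ and (2), give the following for the clipped risk.

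- The squared hinge rate holds if and only if $d\le2\eta+3$.
- For $\eta<1$, the hinge rate holds if and only if $d\le2$.

Failure for the clipped risk implies failure for the unclipped risk. The counterexamples have finite support, so almost every projection preserves their Bayes risk. The faulty step in LKM bounds a difference of two $d$-fold products by the product of the differences, which turns a distortion $\epsilon$ into $\epsilon^d$.

At their own value of $P$, Theorem 1 is strictly faster than their squared hinge rate whenever $d<2\eta+3$. With the ramp loss it is strictly faster than their hinge rate whenever $d(1-\eta)<2(1+\eta)$. If either inequality is strictly reversed, Theorem 2 shows that no single-projection rule attains the corresponding stated rate in expectation.

**Remark 2 (Short modes).** A mode may be left unprojected. Theorem 1 then holds with $P$ the minimum over the projected modes; see Step 2 of Appendix A.2.

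## 5 Conclusion

We have determined the minimax rate for classifying randomly projected CP tensors under the approximation conditions of LKM. Their squared hinge machine is optimal once it is tuned appropriately. Under the hinge condition with $\eta<1$, the hinge machine reaches the optimal rate but needs a polynomially larger projection than the ramp machine.

The ramp result concerns a global minimizer of a nonconvex objective, and we give no efficient algorithm for it. We do not determine the critical dimension of the hinge machine at $\eta=1$. Our proofs also require Gaussian matrices and radial kernels.

## A Appendix

### A.1 Proof of Proposition 1

Write $\mathcal R_n$ for the empirical risk. The map $u\mapsto L(y,\bar u)$ is 4-Lipschitz with values in $[0,4]$. Apply symmetrization, contraction and the Rademacher bound for a Hilbert ball (Shalev-Shwartz and Ben-David, 2014, Chapter 26), followed by McDiarmid's inequality. For each integer $N\ge1$, with probability at least $1-e^{-t-N}$,

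$$\sup_{\|g\|\le N}\big[\mathcal R(\bar g)-\mathcal R_n(\bar g)\big]\le\frac{8rN}{\sqrt n}+3\sqrt{\frac{t+N}n}.$$

Take a union bound over $N$ and use $N=\lfloor\|g\|\rfloor+1$. With probability at least $1-e^{-t}$, every $g\in\mathcal G$ satisfies

$$\mathcal R(\bar g)\le\mathcal R_n(g)+\frac{11r\|g\|}{\sqrt n}+14r\sqrt{\frac tn}\le\mathcal R_n(g)+\lambda\|g\|^2+\frac{31r^2}{n\lambda}+14r\sqrt{\frac tn}.$$

Let $g_0$ attain $D_{\mathscr A}(\lambda)$. Comparison with the zero function gives $\mathcal R(g_0)+\lambda\|g_0\|^2\le1$. The loss of $g_0$ is at most $W=(1+r\|g_0\|)^2\le4r^2/\lambda$, and its variance is at most $W\mathcal R(g_0)\le W$. By Bernstein's inequality, with probability at least $1-e^{-t}$,

$$\mathcal R_n(g_0)-\mathcal R(g_0)\le\sqrt{\frac{2Wt}n}+\frac{Wt}n\le\sqrt{\frac{2t}n}+\lambda\|g_0\|^2+\frac{5r^2t}{n\lambda}.$$

The training objective at $g_n$ is at most its value at $g_0$. Therefore

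$$\mathcal E(\bar g_n)\le2D_{\mathscr A}(\lambda)+\frac{36r^2t}{n\lambda}+16r\sqrt{t/n}.$$

The last term is at most $\lambda+64r^2t/(n\lambda)$, which proves (4).

For (5) we use Corollaries 13.6 and 13.7 of the same book, whose proofs hold in any Hilbert space. They bound $\mathbb E[\mathcal R(g_n)-\mathcal R_n(g_n)]$ by

- $2\ell^2/(n\lambda)$, if the loss is convex and $\ell$-Lipschitz in $g$;
- $48\beta\,\mathbb E\mathcal R_n(g_n)/(n\lambda)$, if the loss is convex, nonnegative and $\beta$-smooth in $g$, and $n\lambda\ge2\beta$.

Here $\ell=r$ for the hinge loss, $\beta=2r^2$ for the squared hinge loss, and $\mathcal R_n(g_n)\le1$. Adding $\mathbb E[\mathcal R_n(g_n)+\lambda\|g_n\|^2]\le\mathcal R(g_0)+\lambda\|g_0\|^2$ gives (5). ∎

### A.2 Proof of Proposition 2

**Step 1: Fourier representation.** By Bochner's theorem,

$$h^{(j)}(\|\mathbf v\|^2)=\int\cos\langle\omega,\mathbf v\rangle\,\Lambda_j(d\omega)$$

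for an orthogonally invariant probability measure $\Lambda_j$ on $\mathbb R^{I_j}$. The law $\Lambda_j'$ of the first $P_j$ coordinates represents the same kernel on $\mathbb R^{P_j}$. Divide the inequality $1-h^{(j)}(u^2\|\mathbf v\|^2)\le L_Ku^2\|\mathbf v\|^2$ by $u^2$ and let $u\to0$. Fatou's lemma gives

$$\int\langle\omega,\mathbf v\rangle^2\,\Lambda_j(d\omega)\le2L_K\|\mathbf v\|^2.\tag{6}$$

Put $\Lambda=\bigotimes_j\Lambda_j$, $\Lambda'=\bigotimes_j\Lambda'_j$, $\operatorname{cas}=\cos+\sin$, and

$$\psi(\omega,\mathscr X)=\sum_{k=1}^r\operatorname{cas}\Big(\sum_{j=1}^d\langle\omega^{(j)},\mathbf x_k^{(j)}\rangle\Big).$$

The function $\operatorname{cas}$ is bounded by $\sqrt2$ and is $\sqrt2$-Lipschitz. Since $\operatorname{cas}u\operatorname{cas}v=\cos(u-v)+\sin(u+v)$, symmetry gives $K(\mathscr X,\mathscr Z)=\int\psi(\omega,\mathscr X)\psi(\omega,\mathscr Z)\,d\Lambda$.

Thus $\mathcal F$ consists of the functions $\int a(\omega)\psi(\omega,\cdot)\,d\Lambda$, and the norm of such a function is the least possible $\|a\|_{L^2(\Lambda)}$ (Steinwart and Christmann, 2008, Theorem 4.21). The same holds for $\mathcal G$ with $\Lambda'$.

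We may assume $R=\|f\|>0$. Represent $f$ by $a$ with $\|a\|_{L^2(\Lambda)}=R$, and set

$$M=R\sqrt{P/t},\qquad\tilde a=a\,\mathbb I\{|a|\le M\}.$$

**Step 2: Coupling.** Fix a mode $j$ and suppress its superscript. Draw the following objects, independently of each other and of $\mathscr A$:

- a Haar orthogonal $P_j\times P_j$ matrix, with first columns $\theta_1,\dots,\theta_P$;
- variables $\varrho_1,\dots,\varrho_P$ distributed as $\|\omega\|$ under $\Lambda_j$;
- variables $\beta_1,\dots,\beta_P$ distributed as the length of the first $P_j$ coordinates of a uniform unit vector in $\mathbb R^{I_j}$.

Define

$$\xi_i=\varrho_i\beta_i\theta_i,\qquad\mathbf v_i=\mathbf A^\top\theta_i,\qquad\omega_i=\varrho_i\frac{\mathbf v_i}{\|\mathbf v_i\|},\qquad s_i=\beta_i\|\mathbf v_i\|.$$

Then $\xi_i\sim\Lambda_j'$ is independent of $\mathscr A$, and $\mathbf A^\top\xi_i=s_i\omega_i$.

Given the orthonormal vectors $\theta_i$, the $\mathbf v_i$ are independent $N(0,\mathbf I/P_j)$ vectors. The length and direction of such a vector are independent. Hence the pairs $(s_i,\omega_i)$ are independent and identically distributed, $\omega_i\sim\Lambda_j$, and $s_i$ is independent of $\omega_i$. Moreover, $s_i$ has the law of the length of the first $P_j$ coordinates of $\mathbf v_i$. So $P_js_i^2\sim\chi^2_{P_j}$, and

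$$\mathbb E(s_i-1)^2\le\mathbb E(s_i^2-1)^2=2/P_j\le2/P.\tag{7}$$

Do this independently in every mode. In an unprojected mode, take independent $\xi_i=\omega_i\sim\Lambda_j$ and $s_i=1$. From now on $\xi_i$, $\omega_i$ and $s_i\omega_i$ denote $d$-tuples. Given $\mathscr A$, the pairs $(\xi_i,\omega_i)$ all have the same law.

**Step 3: The function and its norm.** Define

$$g_{\mathscr A}(\mathscr Z)=\mathbb E\big[\tilde a(\omega_1)\psi(\xi_1,\mathscr Z)\mid\mathscr A\big].$$

Since $\xi_1\sim\Lambda'$ is independent of $\mathscr A$, this is the element of $\mathcal G$ with coefficient function $\xi\mapsto\mathbb E[\tilde a(\omega_1)\mid\mathscr A,\xi_1=\xi]$. Jensen's inequality gives

$$\|g_{\mathscr A}\|^2\le\mathbb E\Big[\frac1P\sum_{i=1}^P\tilde a(\omega_i)^2\Bigm|\mathscr A\Big].$$

Apply Jensen's inequality again, then the unconditional independence of the $\omega_i$, and then $e^u\le1+2u$ on $[0,1]$:

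$$\mathbb E\exp\big(P\|g_{\mathscr A}\|^2/M^2\big)\le\big(1+2R^2/M^2\big)^P\le e^{2t}.$$

By Markov's inequality, $\|g_{\mathscr A}\|^2\le3tM^2/P=3R^2$ with probability at least $1-e^{-t}$. This is the first assertion.

**Step 4: Bias.** Let $U_i=\tilde a(\omega_i)\psi(s_i\omega_i,\cdot)$. These are independent and identically distributed elements of $L^2(\rho)$. Because $\psi(\xi_i,\mathscr A\circ\mathscr X)=\psi(s_i\omega_i,\mathscr X)$,

$$g_{\mathscr A}\circ\mathscr A=\mathbb E\Big[\frac1P\sum_{i=1}^PU_i\Bigm|\mathscr A\Big].\tag{8}$$

For fixed $k$, the variables $(s_1^{(j)}-1)\langle\omega_1^{(j)},\mathbf x_k^{(j)}\rangle$ are centered and independent over $j$. By (6) and (7), their sum has second moment at most $4dL_KB_x/P$. Also $\mathbb E|a-\tilde a|\le R^2/M$. The Cauchy–Schwarz inequality now gives, for every $\mathscr X$ satisfying AS.4,

$$|\mathbb EU_1(\mathscr X)-f(\mathscr X)|\le\sqrt2\,rR\Big(\sqrt{t/P}+2\sqrt{dL_KB_x/P}\Big).\tag{9}$$

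**Step 5: Fluctuation.** Pinelis and Sakhanenko (1986) show that independent centered vectors $V_i$ in a separable Hilbert space satisfy, for $u>0$,

$$\mathbb E\cosh\Big(u\Big\|\sum_iV_i\Big\|\Big)\le\prod_i\mathbb E\big(e^{u\|V_i\|}-u\|V_i\|\big).$$

Take $V_i=U_i-\mathbb EU_i$ and $u=1/(2\sqrt2\,rM)$. Then $u\|V_i\|\le1$ and $\mathbb E\|V_i\|^2\le2r^2R^2$. Since $e^v-v\le1+v^2$ on $[0,1]$, the product is at most $\exp(PR^2/(4M^2))=e^{t/4}$.

The function $\cosh\|\cdot\|$ is convex, so (8) implies

$$\mathbb E\cosh\big(uP\|g_{\mathscr A}\circ\mathscr A-\mathbb EU_1\|_{L^2(\rho)}\big)\le e^{t/4}.$$

With probability at least $1-2e^{-t}$, the norm inside is at most $5t/(4uP)=\frac52\sqrt2\,rR\sqrt{t/P}$. Adding (9) proves the second assertion. ∎

### A.3 Proof of Theorem 1

We show that, with probability at least $1-3e^{-t}$,

$$D_{\mathscr A}(\lambda)\le C[\lambda^\eta+\pi(P,t)].\tag{10}$$

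In each case we choose $\zeta_0\ge0$ with $\zeta_0^\eta\le C\pi(P,t)$ and put $\zeta=\max(\lambda,\zeta_0)$. Since $D_{\mathscr A}\le1$, we may assume $\zeta\le1$. Let $f$ attain $D(\zeta)$, and put $R^2=c_\eta\zeta^{\eta-1}$. Then

$$\mathcal E(f)\le c_\eta\zeta^\eta,\qquad\|f\|\le R,\qquad\lambda R^2\le c_\eta\zeta^\eta.$$

Let $\rho$ be the law of $\mathscr X$.

**Hinge loss.** The loss is 1-Lipschitz, so Proposition 2 gives

$$D_{\mathscr A}(\lambda)\le4c_\eta\zeta^\eta+C_1R\sqrt{t/P}.$$

With $\zeta_0=(t/P)^{1/(1+\eta)}$, the last term is at most $C_1\sqrt{c_\eta}\,\zeta^\eta$.

**Squared hinge loss.** The conditional risk $\phi(u)=\mathbb E[L(y,u)\mid\mathscr X]$ satisfies $\phi(u+v)\le\phi(u)+\phi'(u)v+v^2$. Taking $v=-\phi'(u)/2$ shows that $\phi'(u)^2/4\le\phi(u)-\inf\phi$. Therefore, for every $v$,

$$\phi(u+v)-\inf\phi\le2(\phi(u)-\inf\phi)+2v^2.$$

Proposition 2 gives $D_{\mathscr A}(\lambda)\le5c_\eta\zeta^\eta+2C_1^2R^2t/P$. With $\zeta_0=t/P$, this is at most $C\zeta^\eta$.

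**Ramp loss.** Put $c_1=1/(16C_1^2c_\eta)$ and $t'=c_1P\zeta^{1-\eta}$, so that $C_1R\sqrt{t'/P}=1/4$. Suppose that $t'\ge t$, and take $g_{\mathscr A}$ from Proposition 2 with parameter $t'$. Let

$$B=\{\mathscr X:|g_{\mathscr A}(\mathscr A\circ\mathscr X)-f(\mathscr X)|>1/4\}.$$

The function $g_{\mathscr A}$ does not depend on the measure in that proposition. Applying its second assertion to point masses and integrating gives $\mathbb E\rho(B)\le2e^{-t'}$. Thus, with probability at least $1-3e^{-t}$, both $\rho(B)\le e^{t-t'}$ and $\|g_{\mathscr A}\|^2\le3R^2$.

At a point outside $B$ with $f^*f\ge1/2$, the function $4g_{\mathscr A}\circ\mathscr A$ clips to $f^*$ and has no excess risk. At any other point its conditional excess risk is at most $2|m|$. Since $\mathbb E[|m|\,\mathbb I\{f^*f<1/2\}]\le2\mathcal E(f)$,

$$D_{\mathscr A}(\lambda)\le4\mathcal E(f)+2e^{t-t'}+48\lambda R^2\le52c_\eta\zeta^\eta+2e^{t-t'}.\tag{11}$$

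If $\eta<1$, put $\kappa=\eta/(1-\eta)$ and define $\zeta_0$ by $c_1P\zeta_0^{1-\eta}=t+\kappa\log P$. Then $t'\ge t$ and $e^{t-t'}\le P^{-\kappa}\le\pi(P,t)$, which gives (10).

If $\eta=1$, take $\zeta_0=0$ and $c=c_1/2$. Then (11) gives (10) when $t\le c_1P$. Otherwise $\pi(P,t)\ge1$ and (10) is trivial.

**Conclusion.** Combining (10) with (4) gives the probability bound.

In the first three cases of $\pi$, the ratio $\pi(P,t)/\pi(P,1)$ is at most a fixed power of $t$. Integrating (10) gives $\mathbb ED_{\mathscr A}(\lambda)\le C[\lambda^\eta+\pi(P,1)]$. In the last case the same bound follows from (11) at $t=cP$ and from $D_{\mathscr A}\le1$; it is trivial if $cP<1$. Integrating (4) gives

$$\mathbb E\,\mathcal E(\bar g_n)\le2\,\mathbb ED_{\mathscr A}(\lambda)+\lambda+C/(n\lambda).\tag{12}$$

The expectation bounds now follow from (12), (2), (3), Jensen's inequality and (5). ∎

### A.4 Distributions for the lower bounds

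Relabel the modes so that $P_1=P$. In all other modes, let the factor be a fixed unit vector. These modes carry no information and contribute a factor 1 to the kernel, before and after projection. We therefore identify a tensor with its first factor $\mathbf x$ and work with the Gaussian kernel on vectors.

The expansion $K(\mathbf x,\mathbf z)=e^{-\|\mathbf x\|^2/2}e^{-\|\mathbf z\|^2/2}\sum_k\langle\mathbf x,\mathbf z\rangle^k/k!$ shows that

$$\big\|e^{-\|\cdot\|^2/2}(\alpha+\langle\mathbf v,\cdot\rangle)\big\|^2=\alpha^2+\|\mathbf v\|^2.\tag{13}$$

Let $\mathbf e_0,\dots,\mathbf e_N$ be the standard basis of $\mathbb R^{I_1}$. The *two-cluster model* has parameters $q,\Delta,\sigma\in(0,1]$ and $m_\pm\in[-1,1]$:

$$\mathbf x=S\Delta\mathbf e_0+\sigma\mathbf w,\qquad\mathbb P(S=-1)=q=1-\mathbb P(S=1),\qquad\mathbb E[y\mid\mathbf x]=m_S.$$

Here $\mathbf w$ is a random unit vector orthogonal to $\mathbf e_0$ and independent of $S$.

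On the support, $\|\mathbf x\|^2$ is a constant at most 2. By (13), the functions $1$ and $S$ agree there with elements of $\mathcal F$ of squared norms at most $e^2$ and $e^2/\Delta^2$. Using $\min(u,v)\le u^{1-\eta}v^\eta$, we obtain two criteria for membership in $\mathcal P_L$.

**(a) Squared hinge loss.** If $m_\pm=\pm\tau$ with $\tau=\Delta^\eta$, the functions $0$ and $\tau S$ give

$$D(\lambda)\le\tau^2\min(1,e^2\lambda/\Delta^2)\le e^2\lambda^\eta.$$

**(b) Hinge or ramp loss.** If $m_+>0$, $m_-=-1$ and $q^{1-\eta}\le\Delta^{2\eta}$, the functions $1$ and $S$ give

$$D(\lambda)\le e^2\lambda+\min(2q,e^2\lambda/\Delta^2)\le15\lambda^\eta.$$

### A.5 Proof of Theorem 2

It suffices to prove the bounds in $n$ and in $bP$ separately.

**The term in $n$.** We use Assouad's method. Let $\mathbf x$ be uniform on $\mathbf e_1,\dots,\mathbf e_k$, where $k\le n$. Let $m(\mathbf e_i)=\tau\varsigma_i$, with $\varsigma\in\{-1,1\}^k$ and $\tau=\frac12\sqrt{k/n}$. By (13), the signs $\varsigma_i$ are interpolated by a function of squared norm $ek$.

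- For the hinge and ramp losses take $k=\lfloor n^{(1-\eta)/(1+\eta)}\rfloor$. Then $D(\lambda)\le\min(\tau,ek\lambda)\le e\tau^{1-\eta}k^\eta\lambda^\eta\le e\lambda^\eta$.
- For the squared hinge loss take $k=\lfloor n^{1/(1+\eta)}\rfloor$. Then $D(\lambda)\le\tau^2\min(1,ek\lambda)\le e\tau^2k^\eta\lambda^\eta\le e\lambda^\eta$.

Two sample laws that differ in one sign have Kullback–Leibler divergence

$$\frac nk\,\tau\log\frac{1+\tau}{1-\tau}\le\frac{3n\tau^2}k=\frac34.$$

Any test between two laws has average error at least $\frac14e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemma 2.6), which here exceeds $1/9$. Averaging over $\varsigma$ gives $\sup\mathbb E\,\mathcal E_0(\hat e)\ge\tau/9\ge c\,n^{-\nu\eta/(1+\eta)}$.

**The term in $bP$.** Write $P'=bP$. Take the two-cluster model with $\sigma=1$ and $\mathbf w$ uniform on the unit sphere of $\mathbf e_0^\perp$. We claim that, for large $N$,

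$$q\le\tfrac14\ \text{ and }\ 8\Delta^2P'\le\log(1/q)\quad\Longrightarrow\quad\mathbb P(\hat e(\mathbf x)\ne S)\ge q/8.\tag{14}$$

Stack the $b$ first-mode matrices as $(\mathbf a_0,\mathbf A')$, with $\mathbf a_0\in\mathbb R^{P'}$. The rule observes $S\Delta\mathbf a_0+\mathbf A'\mathbf w$. Given the matrices, the training set is independent of the test point, and $\mathbf A'\mathbf w$ has the law of

$$(\mathbf A'\mathbf A'^\top/N)^{1/2}\,\sqrt N\,(w_1,\dots,w_{P'})^\top.$$

As $N\to\infty$, $\mathbf A'\mathbf A'^\top/N\to\mathbf I/P$ almost surely. Also $\sqrt N(w_1,\dots,w_{P'})$ tends to a standard normal vector in total variation (Diaconis and Freedman, 1987). For large $N$, the expected total variation distance between the conditional law of $\mathbf A'\mathbf w$ and $N(0,\mathbf I/P)$ is thus at most $q/8$.

It remains to test between $Q_\pm=N(\pm\Delta\mathbf a_0,\mathbf I/P)$. Under $Q_-$, the variable $\log(dQ_-/dQ_+)$ is normal with mean $H=2\Delta^2P\|\mathbf a_0\|^2$. Since $\mathbb EH=2\Delta^2P'$, with probability at least $1/2$ we have

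$$H\le4\Delta^2P'\le\tfrac12\log(1/q)\le\log\frac{1-q}q.$$

On this event, $q\,dQ_-\le(1-q)\,dQ_+$ on a set of $Q_-$-measure at least $1/2$. The least testing error $\int\min\{q\,dQ_-,(1-q)\,dQ_+\}$ is then at least $q/2$. Altogether the error is at least $q/4-q/8$, which proves (14).

We now choose the parameters.

- For the squared hinge loss use (a) with $q=1/4$ and $\Delta^2=1/(8P')$. The excess error is at least $\tau/32=(8P')^{-\eta/2}/32$.
- For the other losses with $\eta=1$, use (b) with $y=S$, $\Delta=1$ and $q=e^{-8P'}$. The excess error is at least $q/8$.
- For the other losses with $\eta<1$, let $\kappa=\eta/(1-\eta)$ and $c_2=\min(1/4,\kappa/16,4^{-1/\kappa})$. Use (b) with $y=S$, $\Delta^2=c_2(1+\log P')/P'$ and $q=\Delta^{2\kappa}\le1/4$. Since $1+\log P'\le2\sqrt{P'}$,
$$\log(1/q)\ge\kappa\log(2\sqrt{P'})\ge\tfrac\kappa2(1+\log P')\ge8\Delta^2P'.$$
So (14) applies, and the excess error is at least $q/8$. ∎

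### A.6 Proof of Theorem 3

We have $(n\lambda)^{-1}\le\lambda^\eta$. Under the hypothesis of the first assertion we also have $\pi(P,1)=O(\lambda^\eta)$, so that assertion follows from Theorem 1.

For the second assertion, let $\Gamma=-\log\max\{\lambda,P/P^*(\lambda)\}$. Then $\Gamma\to\infty$. Any fixed power of $\Gamma$, multiplied by a positive power of $\lambda$ or of $P/P^*(\lambda)$, tends to zero. All statements below are for large $n$.

**Reduction to one machine.** Use the two-cluster model with $\mathbf w=\mathbf e_J$, where $J$ is uniform on $\{1,\dots,N\}$ and $N\ge\max(2n^2,P)$. Let $\mathbf a_0,\dots,\mathbf a_N$ be the columns of the first-mode matrix of one machine. Define

$$\mathbf z_\pm=\pm\Delta\mathbf a_0+\sigma\mathbf a,$$

where $\mathbf a\sim N(0,\mathbf I/P)$ is independent of everything else.

Condition on the training set, on the columns it uses, and on $\mathbf a_0$. The test index is new with probability at least $1-1/(2n)$, and its column is then distributed as $\mathbf a$. Hence, for every measurable $\Phi\ge0$,

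$$\mathbb E[\Phi(g_n(\mathbf A\mathbf x))\mid S=\pm1]\ge\Big(1-\frac1{2n}\Big)\,\mathbb E\Phi(g_n(\mathbf z_\pm)).\tag{15}$$

Let $p_\pm=\mathbb P(g_n(\mathbf z_\pm)<0)$. We will choose parameters with $m_-<0$ such that

$$p_-\to0\qquad\text{and}\qquad q|m_-|/\lambda^{\nu\eta}\to\infty.\tag{16}$$

This suffices. By (15), each member outputs $-1$ on the cluster $S=-1$ with probability $o(1)$. The vote outputs $-1$ only if at least a fraction $(1-\gamma)/2$ of its members do. By Markov's inequality this also has probability $o(1)$, uniformly in $b$. A second use of Markov's inequality gives $\mathcal E_0(e_{n,b})\ge q|m_-|/2$ with probability tending to one.

**Two tools.** For probability measures $Q,Q'$ and an event $E$, the data processing inequality gives

$$Q'(E)\log\frac1{Q(E)}\le\mathrm{KL}(Q'\|Q)+\log2.\tag{17}$$

The joint laws of $(g_n,\mathbf a_0,\mathbf z_+-s\mathbf a_0)$ and $(g_n,\mathbf a_0,\mathbf z_+)$ have divergence $s^2P/(2\sigma^2)$. Taking $s=2\Delta$ yields

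$$p_-\log(1/p_+)\le2\Delta^2P/\sigma^2+\log2.\tag{18}$$

We also use the comparison function $g^\circ(\mathbf z)=\exp\{(\sigma^2-\|\mathbf z-\Delta\mathbf a_0\|^2)/2\}$. It satisfies $\|g^\circ\|^2\le e$ and $0\le g^\circ\le\sqrt e$. On the cluster $S=1$ its value is $\exp\{\sigma^2(1-\|\mathbf a_J\|^2)/2\}$, so

$$\mathbb E[(g^\circ(\mathbf A\mathbf x)-1)^2\mid S=1]\le2\sigma^4/P.\tag{19}$$

**Squared hinge loss.** Use (a) with

$$q=1/\Gamma,\qquad\tau^2=\Gamma^3\lambda^\eta,\qquad\Delta=\tau^{1/\eta},\qquad\sigma^2=\Delta^2P=\Gamma^{3/\eta}\lambda P\to0.$$

The function $\tau g^\circ$ takes values in $[-1,1]$. By (19),

$$\mathbb ED_{\mathscr A}(\lambda)\le\tau^2(2\sigma^4/P+8q+e\lambda)=o(\tau^2).$$

By (12), $\mathbb E\,\mathcal E(\bar g_n)=o(\tau^2)$. A negative prediction on the cluster $S=1$ has conditional excess risk at least $\tau^2$, so (15) gives $p_+\to0$. The right side of (18) equals $2+\log2$, and hence $p_-\to0$. Finally $q\tau=\Gamma^{1/2}\lambda^{\eta/2}$, which proves (16).

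For the two remaining losses we use (b) with

$$\kappa=\frac\eta{1-\eta},\qquad q=\Gamma\lambda^\eta,\qquad\Delta^2=q^{1/\kappa}=\Gamma^{1/\kappa}\lambda^{1-\eta}.$$

The second part of (16) then holds, and only $p_-\to0$ remains to be shown.

**Ramp loss.** Take $m_+=1$ and $\sigma^2=\min(1,\Delta^2P)$. On the cluster $S=1$, the function $2g^\circ$ has zero loss unless $\|\mathbf a_J\|^2>1+\sigma^{-2}$. The Chernoff bound $\mathbb P(\chi_P^2/P>1+u)\le e^{-Pu/8}$, valid for $u\ge1$, bounds the probability of this event by

$$e^{-P/(8\sigma^2)}\le e^{-1/(8\Delta^2)}=o(q).$$

Thus $\mathbb ED_{\mathscr A}(\lambda)=O(q)$. By (12) and (15), $p_+=O(q)$, so $\log(1/p_+)\ge(\eta-o(1))\log(1/\lambda)$. On the other hand,

$$\Delta^2P/\sigma^2=\max(1,\Delta^2P)=o(\log(1/\lambda)).$$

By (18), $p_-\to0$.

**Hinge loss.** Take $m_+=1/2$, $\delta=\Gamma q\Delta$ and $\sigma=\delta\sqrt P$. Then

$$\delta\le\Delta,\qquad\sigma^2=\Gamma^{4+1/\kappa}\lambda^{1+\eta}P\to0,\qquad\sigma^2/\sqrt P=\sigma\Gamma\Delta q=o(q).$$

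On the cluster $S=1$, the conditional excess risk of a value $u$ is $\frac34(1-u)_++\frac14(1+u)_+-\frac12$. This lies between $|u-1|/4$ and $|u-1|$. Comparison with $g^\circ$ and (19) gives $\mathbb ED_{\mathscr A}(\lambda)=O(q)$. Since $n\lambda\to\infty$, (5) and (15) give

$$\mathbb E|g_n(\mathbf z_+)-1|=O(q),\qquad\mathbb E\|g_n\|^2=O(q/\lambda).$$

Put $\phi(s)=g_n(\mathbf z_+-s\mathbf a_0)$, so that $\phi(0)=1+O_{\mathbb P}(q)$. The shift $s=\delta$ has divergence $1/2$. Applying (17) to the events $\{|g_n(\mathbf z)-1|>Mq\}$ with $M$ large shows that $\phi(\delta)=1+O_{\mathbb P}(q)$ as well.

The fourth derivative of $e^{-s^2/2}$ at zero is 3. The reproducing property therefore gives

$$\sup_s|\phi''(s)|\le\sqrt3\,\|\mathbf a_0\|^2\|g_n\|=O_{\mathbb P}\big(\sqrt{q/\lambda}\big).$$

The error formula for linear interpolation at $0$ and $\delta$ gives

$$\Big|\phi(2\Delta)-\phi(0)-\frac{2\Delta}\delta\big(\phi(\delta)-\phi(0)\big)\Big|\le2\Delta^2\sup_s|\phi''(s)|.$$

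Since $g_n(\mathbf z_-)=\phi(2\Delta)$, we conclude that

$$g_n(\mathbf z_-)=1+O_{\mathbb P}\Big(q+\Gamma^{-1}+\Gamma^{1/\kappa+1/2}\lambda^{(1-\eta)/2}\Big)=1+o_{\mathbb P}(1).$$

Hence $p_-\to0$, and (16) holds in all three cases. ∎
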